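\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\clip}{clip}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\calA{\mathcal{A}}
\def\calM{\mathcal{M}}
\def\calN{\mathcal{N}}
\def\calO{\mathcal{O}}
\def\calS{\mathcal{S}}
\def\calX{\mathcal{X}}
\def\calZ{\mathcal{Z}}
\def\DM{D_{\calM}}
\def\DP{D_{\Pi}}
\def\hM{\widehat{M}}
\def\hd{\hat{d}}
\def\tO{\widetilde{\calO}}

\begin{document}
\title{The Limit of Linear Speedup in Collaborative Multi-Task\\ Reinforcement Learning with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
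\maketitle

\begin{abstract}
We consider $n$ agents that seek one policy with the best average return over $n$ episodic tasks, whose dynamics and rewards may be unrelated. Each task belongs to a known finite model class of log-size $\DM$, and the output competes with a finite policy class of log-size $\DP$. In each task, some unknown mixture of policies keeps the $p$-th moments of the state-action importance weights bounded, with coefficient $C$ and $2\le p\le\infty$. We prove that the minimax number of episodes per agent for global $\epsilon$-optimality is
\[
\frac{C}{\epsilon^{2}}\min\Big\{\DM,\frac{\DP}{n}\Big\}+\frac{C\DM}{\epsilon^{p/(p-1)}},
\]
up to logarithms and powers of the horizon. The lower bound requires $C$ and $1/\epsilon$ to exceed a constant, and the horizon, $\DM$ and $\DP$ to be at least polylogarithmic in $nC\DM/\epsilon$. The rate involves neither the number of states nor any measure of heterogeneity. When $\DP=\DM$, the best speedup over a single agent is $\min\{n,\epsilon^{-(p-2)/(p-1)}\}$. Thus bounded weights give linear speedup up to $1/\epsilon$ agents, whereas bounded variance gives no speedup in the worst case. The upper bound is statistical, and the algorithm is not computationally efficient.
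\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent learns to act in an unknown environment from the episodes that it generates. We describe an environment by an episodic Markov decision process (MDP) $M$. It has finite state and action spaces $\calS$ and $\calA$ of arbitrary size, a horizon $H$, and an initial distribution. For $h=0,\dots,H-1$, let $\calX_h=\{h\}\times\calS\times\calA$ be the $h$-th \emph{layer}. Each $x\in\calX_h$ has a finitely supported law $P_x$ for the reward $r\in[-1,1]$ and the next state. Discount factors can be absorbed into the rewards.

A Markov policy $\pi$ assigns a distribution on $\calA$ to every step and state. We write $\P_M^\pi$ for the law of an episode, $V_M(\pi)$ for its expected total reward, and $d_M^\pi(x)$ for the probability that it visits $x$. A \emph{mixture} $\mu$ is a finitely supported distribution on policies. It is run by drawing one policy for the whole episode, so $d_M^\mu=\E_{\pi\sim\mu}d_M^\pi$.

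\subsection{Collaborative multi-task reinforcement learning}

Suppose that agent $i\in\{1,\dots,n\}$ interacts with its own task $M_i$. Given a class $\Pi$ of Markov policies, the agents want to solve
\begin{equation}\label{eq:problem}
\max_{\pi\in\Pi}\Big\{V(\pi):=\frac1n\sum_{i=1}^nV_{M_i}(\pi)\Big\}.
\end{equation}
A policy $\hat\pi$ is \emph{$\epsilon$-optimal} if $V(\hat\pi)\ge\max_{\pi\in\Pi}V(\pi)-\epsilon$. No similarity between the tasks is assumed.

Chen, Feng, Gao and Wei \cite{chen} showed that a decentralized natural policy gradient method finds an $\epsilon$-stationary point of \eqref{eq:problem} with $\calO(n^{-1}\epsilon^{-3})$ episodes per agent. The factor $n^{-1}$ is called linear speedup. Their analysis assumes that the importance weights of whole trajectories have bounded variance. They list global convergence and the removal of importance sampling as open directions.

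The variance of trajectory weights is typically exponential in $H$. The usual remedy in single-agent RL is to control the state-action weights $d^\pi/d^\mu$ instead. This leads to the question studied here: \emph{does linear speedup survive when the goal is global optimality and only state-action weights are controlled?} The answer depends on the tail of these weights.

\subsection{Decentralized learning setup}

The agents are the vertices of a connected graph, and each may run at most $T$ episodes in its own task. Our algorithm collects all its data without communication and then relays one message from each agent through the graph. Our lower bounds allow unlimited communication and computation, arbitrary history-dependent exploration, and any Markov policy as output.

\subsection{Main contributions and outline of this paper}

The following results hold under realizability and the moment condition of Assumption~\ref{as:cover}. Rates are stated up to logarithms and powers of $H$.
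\begin{itemize}
\item We give an algorithm that is globally $\epsilon$-optimal for arbitrarily heterogeneous tasks (Theorem~\ref{thm:upper}). Its $\epsilon^{-2}$ term is at most $C\DP/(n\epsilon^2)$. The model classes cost only $C\DM\epsilon^{-p/(p-1)}$ more. This covers low-rank MDPs in which every task has its own unknown representation (Corollary~\ref{cor:lowrank}).
\item We prove a matching lower bound when $C$ and $1/\epsilon$ exceed a constant and $H,\DM,\DP$ are at least polylogarithmic (Theorem~\ref{thm:lower}). For $p=2$, each of the $n$ agents needs as many episodes as a single agent does.
\item We show that if a mixture covers all policies within a ratio $R$, except for mass $\eta$, then a comparable mixture can be found in about $R\DM/\eta$ episodes (Lemma~\ref{lem:cover}). The linear dependence on all three quantities is what makes the upper bound tight.
\end{itemize}

Section~\ref{sec:alg} presents the algorithm, the results and related work. Section~\ref{sec:main} derives the theorems from four key lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

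We write $y_+=\max\{y,0\}$, and $\clip_B$ for the projection onto $[-B,B]$. The notation $\tO$ hides a fixed polynomial in $H$ and $\log(2n/(\epsilon\delta))$, where $\delta$ is the failure probability.

\section{The algorithm and its sample complexity}\label{sec:alg}

Algorithm~\ref{alg:main} is the full method. The agents explore with policies from a known class $\Lambda\supseteq\Pi$ of Markov policies, which may be infinite. Agent $i$ also knows a finite class $\calM_i$ of candidate models. The parameters are set in Section~\ref{sec:upper}.

\begin{algorithm}[ht]
\caption{Cover, Correct and Average}\label{alg:main}
\begin{algorithmic}
\State Input: scales $(R_j,\eta_j)_{j=0}^J$, confidence parameter $\ell$, batch size $T_1$, clipping levels $\Gamma$ and $B$.
\For{each agent $i$, independently}
\State Cover: let $\mu_i$ be the average of the mixtures $\textsc{Cover}(R_j,\eta_j,\ell)$, $j=0,\dots,J$.
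\State Fit: run $\mu_i$ for $T_1$ episodes, and let $\hM_i\in\calM_i$ maximize their likelihood.
\State Correct: run $\mu_i$ for $T_1$ new episodes. With $Z_{i,k}^\pi$ computed from the $k$-th one by \eqref{eq:Z}, set
\[
\widehat V_i(\pi)=V_{\hM_i}(\pi)+\frac1{T_1}\sum_{k=1}^{T_1}\clip_B(Z_{i,k}^\pi),\qquad\pi\in\Pi.
\]
\EndFor
\State Average: exchange the functions $\widehat V_i$ and output a maximizer over $\Pi$ of $\widehat V=\frac1n\sum_i\widehat V_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Three pillars of the algorithm}

\subsubsection{Pillar I: Policy covers}

A mixture $\mu$ on $\Lambda$ is an \emph{$(R,\eta)$-cover} of $M$ if
\begin{equation}\label{eq:cover}
\sum_{x\in\calX_h}\big(d_M^\pi(x)-Rd_M^\mu(x)\big)_+\le\eta\qquad\text{for all }\pi\in\Lambda\text{ and all }h.
\end{equation}
A cover of an estimated model need not cover the true one, since it may rely on rare transitions that do not exist. Algorithm~\ref{alg:cover} therefore works layer by layer. It runs the cover of the current estimate, and then repairs the gaps with individual policies.

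To keep errors from compounding across layers, we measure a gap by the mass that must be discarded. A \emph{stopping rule} is a function $c$ with values in $[0,1]$: an episode that reaches $x$ continues with probability $c(x)$. The \emph{flow} $f(x)$ of $(\pi,c)$ in $M$ is the probability of reaching $x$ and continuing. For a nonnegative function $b$, let
\begin{equation}\label{eq:U}
U_{M,h}^\pi(b)=\min_c\big\{1-f(\calX_h):\ f\le b\text{ on }\calX_0\cup\dots\cup\calX_h\big\},\qquad U_{M,-1}^\pi=0.
\end{equation}
For a list $\calN$ of mixtures, with repetitions allowed, let $N_M=\sum_{\mu\in\calN}d_M^\mu$. Finally, put
\begin{equation}\label{eq:uv}
\lambda=1+1/H,\qquad u_0=0,\qquad v_h=\lambda(u_h+5\eta)+\eta,\qquad u_{h+1}=\lambda v_h+\eta.
\end{equation}

\begin{algorithm}[ht]
\caption{$\textsc{Cover}(R,\eta,\ell)$ for a class $\calM$ in which every model has an $(R,\eta)$-cover}\label{alg:cover}
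\begin{algorithmic}
\State Initialization: $\calN$ is empty, $\hM\in\calM$ is arbitrary, and $m=\lceil2200H^4\ell/\eta\rceil$.
\State To \emph{add} a mixture: append it to $\calN$, run it $m$ times, and let $\hM$ maximize the likelihood of all episodes of this call. If this would make $|\calN|>700H^2R$, go to the output instead.
\For{$h=0,\dots,H-1$}
\State Take an $(R,\eta)$-cover $\mu^\circ$ of the current $\hM$, and add $\lceil4R\rceil$ copies of it.
\While{some $\pi\in\Lambda$ has $U_{\hM,h}^\pi(\lambda^{4h+2}N_{\hM})>v_h$}
\State Add $\pi$.
\EndWhile
\EndFor
\State Output: the average of the mixtures in $\calN$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Pillar II: Bias correction}

Averaging over agents reduces variance but not bias, and the value of a fitted model may have bias of order $T_1^{-1/2}$. We remove its leading part with the doubly robust correction of \cite{kallus}. Drop the index $i$. Let $\hd$, $\widehat Q^\pi$ and $\widehat V_h^\pi$ be the occupancies, action values and state values in $\hM$, with $\widehat V_H^\pi=0$. For an episode $(x_h,r_h,s_{h+1})_{h<H}$, define
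\begin{equation}\label{eq:Z}
w^\pi=\min\Big\{\frac{\hd^\pi}{\hd^\mu},\Gamma\Big\},\qquad
Z^\pi=\sum_{h<H}w^\pi(x_h)\big(r_h+\widehat V_{h+1}^\pi(s_{h+1})-\widehat Q^\pi(x_h)\big),
\end{equation}
with $w^\pi=0$ where $\hd^\mu=0$.

\subsubsection{Pillar III: Averaging}

Given the fitted models, the $nT_1$ corrections are independent. Using covers at all dyadic scales makes their second moments $\tO(C)$, although $\Gamma$ may be much larger than $C$. Clipping at $B$ then yields concentration uniformly over $\Pi$.

\subsection{Theoretical results}

\begin{assumption}[Realizability]\label{as:real}
For every $i$, $M_i\in\calM_i$ and $\log|\calM_i|\le\DM$. Also $\log|\Pi|\le\DP$, and $\DM,\DP\ge1$.
\end{assumption}

\begin{assumption}[Moments of state-action weights]\label{as:cover}
There are known $p\in[2,\infty]$ and $C\ge1$ with the following property. Each task $M=M_i$ has a mixture $\mu$ on $\Lambda$ such that, for all $\pi\in\Lambda$ and all $h$,
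\[
\sum_{x\in\calX_h}d_M^\pi(x)\Big(\frac{d_M^\pi(x)}{d_M^\mu(x)}\Big)^{p-1}\le C^{p-1}.
\]
For $p=\infty$, this means $d_M^\pi\le Cd_M^\mu$.
\end{assumption}

The mixture is unknown and may depend on the task. We delete from $\calM_i$ all models that have no such mixture. For $p=2$, the assumption says that the weights have variance at most $C-1$. Throughout, $q=p/(p-1)\in[1,2]$, with $q=1$ for $p=\infty$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:real} and~\ref{as:cover} hold, and let $n\ge1$ and $\epsilon,\delta\in(0,1)$. Algorithm~\ref{alg:main} uses $\tO(\mathfrak T_n)$ episodes per agent, where
\[
\mathfrak T_n=\frac{C}{\epsilon^2}\min\Big\{\DM,\frac{\DP}{n}\Big\}+\frac{C\DM}{\epsilon^{q}}.
\]
With probability at least $1-\delta$, it achieves $\max_{\pi\in\Pi}|\widehat V(\pi)-V(\pi)|\le\epsilon/2$, and its output is therefore $\epsilon$-optimal.
\end{theorem}

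Fix $H,p,C,\DM,\DP$ and $\epsilon$. Let $T_n^\star$ be the least $T$ with the following property. For every choice of spaces and classes with these parameters, some algorithm uses at most $T$ episodes per agent and is $\epsilon$-optimal with probability at least $2/3$ on all tasks satisfying the two assumptions.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,c_0>0$ for which the following holds. Let $n\ge1$, $p\in[2,\infty]$ and $L=\log(nC\DM/\epsilon)$, and suppose that
\begin{equation}\label{eq:regime}
\epsilon\le1/32,\qquad C\ge256,\qquad H\ge c_0L,\qquad\DP\ge c_0L^2,\qquad\DM\ge c_0L^3.
\end{equation}
Then $T_n^\star\ge c\,\mathfrak T_n/L^2$. This holds even if $\Lambda=\Pi$ and the agents know that the uniformly random policy serves as $\mu$ in Assumption~\ref{as:cover}.
\end{theorem}

\begin{corollary}[Optimal speedup]\label{cor:speed}
Suppose that \eqref{eq:regime} holds and $\DP=\DM$. Up to factors polynomial in $H$ and $L$,
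\[
T_1^\star\asymp\frac{C\DM}{\epsilon^2}\qquad\text{and}\qquad\frac{T_1^\star}{T_n^\star}\asymp\min\big\{n,\ \epsilon^{-(p-2)/(p-1)}\big\}.
\]
\end{corollary}

In this regime, $p$ has no effect on the rate for one agent, yet it determines how many agents are useful.

\begin{corollary}[Low-rank tasks]\label{cor:lowrank}
Let Assumption~\ref{as:real} hold. Suppose that at every step of every task, the matrix of transition probabilities from state-action pairs to next states has rank at most a known $d$. Then
\[
\tO\Big(d|\calA|\Big(\frac{\DP}{n\epsilon^2}+\frac{\DM}{\epsilon}\Big)\Big)
\]
episodes per agent suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{corollary}

\begin{remark}[Two kinds of bounded variance]
Suppose, as in \cite{chen}, that the trajectory weights $\prod_h\pi(a_h|s_h)/\pi_0(a_h|s_h)$ have variance at most $W$ under a known $\pi_0\in\Lambda$. The weighted return is then unbiased, and the argument for \eqref{eq:conc} below gives $\tO(1+(1+W)\DP/(n\epsilon^2))$ episodes per agent. By Jensen's inequality, this hypothesis implies Assumption~\ref{as:cover} with $p=2$ and $C=1+W$. Theorem~\ref{thm:lower} shows that the speedup is lost entirely if only this consequence is kept. Trajectory weights are known in advance, while state-action weights must be learned in each task.
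\end{remark}

\begin{remark}[Coverability]
For $p=2$, the tasks of Section~\ref{sec:floor} also satisfy $\sum_{x\in\calX_h}\max_{\pi\in\Pi}d^\pi(x)\le C$. The maximum over $h$ of this sum is the coverability coefficient of \cite{xie}. Under \eqref{eq:regime}, a bound on that coefficient therefore still leaves every agent needing $cC\DM/(\epsilon^2L^2)$ episodes.
\end{remark}

\subsection{Related work}

\paragraph{Multi-task and federated RL.}
Stationarity guarantees for \eqref{eq:problem} appear in \cite{zeng,chen,wang}. Global guarantees have been obtained when the tasks share their dynamics \cite{woo,yang}, or under gradient domination \cite{zhu}. For different dynamics, the bounds of \cite{jin,labbi} contain an error that grows with the heterogeneity. The same holds for the small-deviation results with linear function approximation in \cite{dubey,liang}. Many of these methods are computationally efficient, which ours is not. We know of no earlier minimax rate for \eqref{eq:problem} with general model classes and unrestricted heterogeneity.

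\paragraph{Exploration with function approximation.}
Xie et al.\ \cite{xie} showed that the existence of a covering distribution makes online RL tractable. Amortila, Foster and Krishnamurthy \cite{amortila} learn policy covers from a model class; theirs is the work closest to Lemma~\ref{lem:cover}. Assumption~\ref{as:cover} asks that the covering distribution come from a mixture of policies. Layerwise exploration with maximum likelihood is used in \cite{flambe}. Our stopping rules adapt the recursively clipped occupancies of \cite{huang} and the truncation of \cite{musik}. The new step is to repair the cover of an estimated model with only $\calO(HR)$ policies per layer.

\paragraph{Debiasing and lower bounds.}
Correcting local estimates before averaging them is a known principle in distributed statistics \cite{lee}, and it has been applied to policy learning in contextual bandits \cite{carranza}. The clipped mean is a standard estimator for heavy tails \cite{bubeck}. Our main hard instance builds on the combination locks with rich observations of \cite{sekhari,jia}. We use limited independence to control the size of the model class, and we arrange that only correct actions reveal anything about the decoder. This produces the product of $C$ and $\DM$. Lemma~\ref{lem:bandit} follows the classical argument of \cite{auer}.

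\section{Proof of main results}\label{sec:main}

For the upper bound, we prepend a step with one state, one action and zero reward, and call the new horizon $H$. All models then have the same initial state. For nonnegative functions on a finite set, let $\He^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. Two models $M,M'$ are \emph{$\Delta$-close} on a list $\calN$ if
\[
\sum_{\mu\in\calN}\E_{\pi\sim\mu}\He^2(\P_M^\pi,\P_{M'}^\pi)\le\Delta.
\]

We use the following standard fact. Let episodes be collected in $M\in\calM$ from adaptively chosen mixtures $\mu^1,\mu^2,\dots$, and let $\ell\ge\log(|\calM|/\delta_0)$. With probability at least $1-\delta_0$, for all $t$, the maximum likelihood model $\hM$ after $t$ episodes satisfies
\begin{equation}\label{eq:mle}
\sum_{k\le t}\E_{\pi\sim\mu^k}\He^2(\P_M^\pi,\P_{\hM}^\pi)\le2\ell.
\end{equation}
Indeed, fix $M'$, let $Y_t$ be its likelihood ratio against $M$, and let $S_t$ be the sum in \eqref{eq:mle} for $M'$. The square root of the ratio for one episode has conditional mean $1-\frac12\E_\pi\He^2$. Hence $\sqrt{Y_t}\,e^{S_t/2}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, all these processes stay below $e^\ell$ with probability at least $1-\delta_0$. The maximizer has $Y_t\ge1$, which gives \eqref{eq:mle}.

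The first two key lemmas concern a single task.

\begin{lemma}[Finding a cover]\label{lem:cover}
Let $R\ge1$, $\eta\in(0,1]$ and $\ell\ge\max\{1,\log(|\calM|/\delta_0)\}$. Suppose that $M\in\calM$ and every model in $\calM$ has an $(R,\eta)$-cover. Algorithm~\ref{alg:cover} uses $\calO(H^6R\ell/\eta)$ episodes. With probability at least $1-\delta_0$, it returns a $(c_1H^2R,c_1H\eta)$-cover of $M$, where $c_1=38500$.
\end{lemma}

\begin{lemma}[Bias and variance]\label{lem:dr}
Let $\eta_j=2^{-j}$, $R_j=C\eta_j^{1-q}$ and $K\ge1$. Suppose that $\mu$ is a $(KR_j,K\eta_j)$-cover of $M$ for $j=0,\dots,J$. Suppose also that $M$ and $\hM$ are $\Delta$-close on $(\mu)$, with $\Delta\le\eta_J/R_J$. Set $\Gamma=4KR_J$ and $\sigma^2=2400H^6K^2(J+1)C$. Then, for every $\pi\in\Lambda$ and an episode of $\mu$ in $M$,
\[
\big|V_{\hM}(\pi)+\E Z^\pi-V_M(\pi)\big|\le160H^4K\eta_J,\qquad\E(Z^\pi)^2\le\sigma^2,\qquad|\E Z^\pi|\le2\sigma\sqrt\Delta.
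\]
\end{lemma}

The other two give the two terms of the lower bound. In both constructions, $\Lambda=\Pi$ and the uniform policy serves as $\mu$.

\begin{lemma}[The cost that cannot be shared]\label{lem:floor}
Under \eqref{eq:regime}, $T_n^\star\ge c\,C\DM/(\epsilon^qL^2)$ for an absolute constant $c>0$.
\end{lemma}

\begin{lemma}[The cost that can be shared]\label{lem:bandit}
Under \eqref{eq:regime}, $T_n^\star\ge c\,C\min\{\DM,\DP/n\}/(\epsilon^2L)$ for an absolute constant $c>0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $J\ge0$ be the least integer for which $K=c_1H^2(J+1)$ satisfies $160H^4K2^{-J}\le\epsilon/4$. Take $\eta_j,R_j,\Gamma,\sigma$ from Lemma~\ref{lem:dr}, and set
\begin{gather*}
\delta_0=\frac{\delta}{2n(J+2)},\qquad\ell=\DM+\log\frac1{\delta_0},\qquad\ell'=\DP+\log\frac4\delta,\\
T_1=\Big\lceil\frac{256\sigma^2}{\epsilon^2}\min\Big\{\ell,\frac{\ell'}n\Big\}+\frac{2\ell R_J}{\eta_J}\Big\rceil.
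\end{gather*}
Let $B=\sigma\sqrt{nT_1/\ell'}$ if $\ell'/n<\ell$, and $B=0$ otherwise.

We have $1/\eta_J=\tO(1/\epsilon)$, $\sigma^2=\tO(C)$ and $\sum_jR_j/\eta_j\le2C\eta_J^{-q}$. Hence every agent uses $\tO(\mathfrak T_n)$ episodes.

For finite $p$, Markov's inequality shows that the mixture in Assumption~\ref{as:cover} satisfies
\[
d^\pi\big(\{x\in\calX_h:d^\pi(x)>R_jd^\mu(x)\}\big)\le(C/R_j)^{p-1}=\eta_j.
\]
For $p=\infty$ this set is empty. So every candidate model has an $(R_j,\eta_j)$-cover. Apply Lemma~\ref{lem:cover} to the $J+1$ calls of each agent, and \eqref{eq:mle} to its fitting step. With probability at least $1-\delta/2$, the following holds for every $i$. The mixture $\mu_i$ is a $(KR_j,K\eta_j)$-cover of $M_i$ for all $j$, and $\hM_i$ is $\Delta$-close to $M_i$ on $(\mu_i)$ with $\Delta=2\ell/T_1\le\eta_J/R_J$. Condition on such an outcome of the first two steps, so that Lemma~\ref{lem:dr} applies to all agents.

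If $B=0$, then $\widehat V_i=V_{\hM_i}$. The lemma gives
$|\widehat V_i(\pi)-V_{M_i}(\pi)|\le\epsilon/4+2\sigma\sqrt{2\ell/T_1}\le\epsilon/2$ for all $i$ and $\pi$.

If $B>0$, fix $\pi\in\Pi$. The $nT_1$ variables $Z_{i,k}^\pi$ are independent with second moments at most $\sigma^2$. Clipping changes each mean by at most $\sigma^2/B$. By Bernstein's inequality, with probability at least $1-2e^{-\ell'}$,
\begin{equation}\label{eq:conc}
\Big|\frac1{nT_1}\sum_{i,k}\big(\clip_B(Z_{i,k}^\pi)-\E Z_{i,k}^\pi\big)\Big|
\le\frac{\sigma^2}B+\sigma\sqrt{\frac{2\ell'}{nT_1}}+\frac{4B\ell'}{3nT_1}
\le4\sigma\sqrt{\frac{\ell'}{nT_1}}\le\frac\epsilon4.
\end{equation}
A union bound over $\Pi$ costs at most $\delta/2$. Adding the bias, which is at most $\epsilon/4$, completes the proof.\qed

\subsection{Proofs of Theorem~\ref{thm:lower} and the corollaries}

Theorem~\ref{thm:lower} follows by averaging the bounds of Lemmas~\ref{lem:floor} and~\ref{lem:bandit}. Corollary~\ref{cor:speed} follows from the two theorems, because $2-q=(p-2)/(p-1)$.

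For Corollary~\ref{cor:lowrank}, let $\Lambda$ contain all Markov policies. At step $h$, their state distributions form a compact set spanning a space of dimension at most $d$. Choose from this set a basis with the largest absolute determinant, that is, a barycentric spanner \cite{awerbuch}. By Cramer's rule, every member of the set has coefficients in $[-1,1]$ in this basis. It is therefore bounded pointwise by the sum of the basis distributions. Modify the corresponding policies to act uniformly at step $h$, and mix them uniformly over all $h$. This verifies Assumption~\ref{as:cover} with $p=\infty$ and $C=Hd|\calA|$. Now apply Theorem~\ref{thm:upper}.\qed

\section{Proofs}\label{sec:proofs}

\subsection{Comparing two models}

The distance $\He$ satisfies the triangle inequality, does not increase under Markov kernels, and obeys $\He^2(\sum_jf_j,\sum_jg_j)\le\sum_j\He^2(f_j,g_j)$. For $y,y'\ge0$ and $a>0$, we also have
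\begin{equation}\label{eq:elem}
y'\le(1+a)y+(1+1/a)\big(\sqrt y-\sqrt{y'}\big)^2.
\end{equation}
Given models $M,M'$, put $\kappa(x)=\He^2(P_x,P'_x)\le2$. For a flow $f$, let $\bar f_h$ be its restriction to $\calX_h$, completed to a probability distribution by placing the stopped mass on one extra point.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(a)] If $M,M'$ are $\Delta$-close on $\calN$, then on every layer $\He^2(N_M,N_{M'})\le\Delta$ and $\sum N_M\kappa\le4\Delta$.
\item[(b)] If $f,f'$ are the flows of the same $(\pi,c)$ in $M,M'$, then $\He(\bar f_h,\bar f'_h)\le\sum_{j<h}\big(\sum_{\calX_j}f\kappa\big)^{1/2}$.
\item[(c)] Every flow $f$ of $\pi$ in $M$ satisfies $U_{M,h}^\pi(b)\le1-f(\calX_h)+\sum_{j\le h}\sum_{\calX_j}(f-b)_+$.
\item[(d)] If $M,M'$ are $\Delta$-close on $\calN$ and $t>0$, then
\[
U_{M',h}^\pi(\lambda^2tN_{M'})\le\lambda\,U_{M,h}^\pi(tN_M)+20H^4t\Delta.
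\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $N=N_M$ and $N'=N_{M'}$, and let $N\otimes P$ be the joint measure of a point of the layer and its outcome. Data processing and subadditivity give $\He^2(N,N')\le\He^2(N\otimes P,N'\otimes P')\le\Delta$. Therefore
\[
\Big(\sum N\kappa\Big)^{1/2}=\He(N\otimes P,N\otimes P')\le\He(N\otimes P,N'\otimes P')+\He(N',N)\le2\sqrt\Delta.
\]

(b) Consider the process that uses $M$ at steps before $j$ and $M'$ from step $j$ on. Processes $j$ and $j+1$ both have flow $f$ on $\calX_j$ and differ only in the transition from that layer. Their laws at layer $h$ are thus at squared distance at most $\sum_{\calX_j}f\kappa$. Sum the distances over $j<h$.

(c) Go through the layers in order. At each $x$, apply the original rule and then stop any remaining flow above $b(x)$. Additional stopping can only decrease later flows. So the additional mass stopped at $x$ is at most $(f(x)-b(x))_+$, and the mass stopped by the original rule does not increase.

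(d) Take a rule attaining $U_{M,h}^\pi(tN_M)$, with flows $f$ and $f'$ in the two models. Since $f\le tN$, parts (a) and (b) give $\He^2(\bar f_j,\bar f'_j)\le4H^2t\Delta$ for $j\le h$. We use \eqref{eq:elem} with $a=1/H$, so that $1+1/a\le2H$. At the extra point it gives
\[
1-f'(\calX_h)\le\lambda\big(1-f(\calX_h)\big)+8H^3t\Delta.
\]
On each layer $j\le h$, two applications give
\[
f'\le\lambda^2tN'+2H\lambda t\big(\sqrt N-\sqrt{N'}\big)^2+2H\big(\sqrt f-\sqrt{f'}\big)^2.
\]
Hence $\sum_{\calX_j}(f'-\lambda^2tN')_+\le12H^3t\Delta$. Apply (c) to $f'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

The cap on $|\calN|$ gives the bound on the number of episodes. We work on the event \eqref{eq:mle}. After every addition, $\hM$ and $M$ are then $\Delta$-close on the current list, where $\Delta=2\ell/m\le\eta/(1100H^4)$. This also holds for the empty list. Since $\lambda^{4H}\le e^4<55$, we have
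\begin{equation}\label{eq:small}
20H^4t\Delta\le\eta\qquad\text{for all }t\le\lambda^{4H}.
\end{equation}
By \eqref{eq:uv}, $u_{h+1}\le\lambda^2u_h+23\eta$. Hence $u_h\le23e^2H\eta\le170H\eta$ for $h\le H$.

We show by induction that, at the start of phase $h$,
\begin{equation}\label{eq:inv}
U_{M,h-1}^\pi(\lambda^{4h}N_M)\le u_h\qquad\text{for all }\pi\in\Lambda.
\end{equation}
This is trivial for $h=0$. Assume it for some $h<H$. In the four steps below, all sums run over $\calX_h$.

\emph{Step 1: an envelope for the true flows.}
Let $M^\circ$ be the estimate at the start of the phase, let $\mu^\circ$ be its chosen cover, and put $\nu=d_{M^\circ}^{\mu^\circ}$. For $\pi\in\Lambda$, take a rule attaining the left side of \eqref{eq:inv}, with no stopping on $\calX_h$. Let $f$ and $f^\circ$ be its flows in $M$ and $M^\circ$. Lemma~\ref{lem:compare}(a,b) and \eqref{eq:small} give $\He^2(\bar f_h,\bar f_h^\circ)\le\eta$. Since $f^\circ\le d_{M^\circ}^\pi$, inequality \eqref{eq:elem} with $a=1$ yields
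\begin{equation}\label{eq:env}
\sum(f-2R\nu)_+\le2\sum(d_{M^\circ}^\pi-R\nu)_++2\eta\le4\eta.
\end{equation}

\emph{Step 2: the estimated cover fills most of the envelope.}
We have $f\le d_M^\pi$ and $1-f(\calX_h)\le u_h$. Applying \eqref{eq:elem} in the other direction, including at the extra point, gives
\[
\sum(d_{M^\circ}^\pi-2d_M^\pi)_+\le1-f^\circ(\calX_h)+\sum(f^\circ-2f)_+\le2u_h+2\eta.
\]
Averaging over $\pi\sim\mu^\circ$ shows that $\sum(\nu-2d_M^{\mu^\circ})_+\le2u_h+2\eta$. Once the $\lceil4R\rceil$ copies of $\mu^\circ$ have been added, it follows that
\begin{equation}\label{eq:pot}
\Phi:=\sum(2R\nu-N_M)_+\le4R(u_h+\eta)\le684HR\eta.
\end{equation}

\emph{Step 3: every repair lowers $\Phi$ by more than $\eta$.}
Adding $\pi$ lowers $\Phi$ by $\sum\min\{d_M^\pi,(2R\nu-N_M)_+\}$. Suppose that this is at most $\eta$. The flow $f$ of $\pi$ from Step 1 satisfies
\[
(f-N_M)_+\le(f-2R\nu)_++\min\{f,(2R\nu-N_M)_+\},
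\]
so \eqref{eq:env} gives $\sum(f-N_M)_+\le5\eta$. On earlier layers we still have $f\le\lambda^{4h}N_M$, because the list only grows. By Lemma~\ref{lem:compare}(c), $U_{M,h}^\pi(\lambda^{4h}N_M)\le u_h+5\eta$. Part (d) and \eqref{eq:small} then give
\[
U_{\hM,h}^\pi(\lambda^{4h+2}N_{\hM})\le\lambda(u_h+5\eta)+\eta=v_h.
\]
So the while loop does not select this $\pi$. By \eqref{eq:pot}, the loop adds at most $684HR$ policies. The whole phase adds at most $689HR$ entries, and the cap is not reached.

\emph{Step 4: the induction step.}
When the loop ends, $U_{\hM,h}^\pi(\lambda^{4h+2}N_{\hM})\le v_h$ for every $\pi\in\Lambda$. Closeness is symmetric, so we may apply Lemma~\ref{lem:compare}(d) from $\hM$ to $M$. It gives $U_{M,h}^\pi(\lambda^{4h+4}N_M)\le\lambda v_h+\eta=u_{h+1}$, which is \eqref{eq:inv} for $h+1$.

After the last phase, every $\pi\in\Lambda$ has a flow $f\le\min\{d_M^\pi,55N_M\}$ that loses mass at most $170H\eta$. Thus $\sum_{\calX_h}(d_M^\pi-55N_M)_+\le170H\eta$ for every $h$. The output $\mu$ satisfies $N_M=|\calN|d_M^\mu\le700H^2Rd_M^\mu$, and the lemma follows.\qed

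\subsection{Proof of Lemma~\ref{lem:dr}}

Write $d$ and $\hd$ for occupancies in $M$ and $\hM$, and define $\kappa$ from these two models. Let $\eta=\eta_J$, $R=R_J$ and $w=w^\pi$. Unmarked sums run over one arbitrary layer. Lemma~\ref{lem:compare}(a) gives $\He^2(d^\mu,\hd^\mu)\le\Delta$ and $\sum d^\mu\kappa\le4\Delta$. Using the cover at scale $J$, the inequality $R\Delta\le\eta$ and Lemma~\ref{lem:compare}(b), we obtain
\begin{equation}\label{eq:onpi}
\sum d^\pi\kappa\le4KR\Delta+2K\eta\le6K\eta,\qquad\He^2(d^\pi,\hd^\pi)\le6H^2K\eta.
\end{equation}
Apply \eqref{eq:elem} with $a=1$, first to bound $\hd^\pi$ by $d^\pi$ and then to bound $d^\mu$ by $\hd^\mu$. For every $j\le J$, this gives
\begin{equation}\label{eq:tail}
\sum(\hd^\pi-4KR_j\hd^\mu)_+\le12H^2K\eta+2K\eta_j+4KR_j\Delta\le18H^2K\eta_j.
\end{equation}

\emph{Second moment.}
We have $w^2=2\int_0^\Gamma(w-t)_+\,dt$ and $\hd^\mu(w-t)_+\le(\hd^\pi-t\hd^\mu)_+$. Split the integral at the points $4KR_j$. Since $q\le2$, we have $R_j\eta_j\le C$ and $R_{j+1}\eta_j\le2C$. By \eqref{eq:tail},
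\[
\sum\hd^\mu w^2\le8KC+\sum_{j<J}8KR_{j+1}\cdot18H^2K\eta_j\le8KC+288H^2K^2JC.
\]
Also $\Gamma^2\Delta\le16K^2R\eta\le16K^2C$. Another use of \eqref{eq:elem} gives
\begin{equation}\label{eq:second}
\sum d^\mu w^2\le2\sum\hd^\mu w^2+2\Gamma^2\Delta\le600H^2K^2(J+1)C=\frac{\sigma^2}{4H^4}.
\end{equation}
Each of the $H$ terms of $Z^\pi$ has magnitude at most $2Hw(x_h)$. Cauchy--Schwarz and \eqref{eq:second} give $\E(Z^\pi)^2\le\sigma^2$.

\emph{Mean and bias.}
For $x\in\calX_h$, let $e(x)=\E_{(r,s')\sim P_x}[r+\widehat V_{h+1}^\pi(s')]-\widehat Q^\pi(x)$. Then $|e(x)|\le H\|P_x-\widehat P_x\|_1\le2H\sqrt{\kappa(x)}$. Telescoping along an episode of $\pi$, and conditioning on $x_h$ in an episode of $\mu$, give
\[
V_M(\pi)-V_{\hM}(\pi)=\sum_h\sum_{\calX_h}d^\pi e,\qquad\E Z^\pi=\sum_h\sum_{\calX_h}d^\mu we.
\]
By Cauchy--Schwarz and \eqref{eq:second}, $|\E Z^\pi|\le H\cdot\frac{\sigma}{2H^2}\cdot4H\sqrt\Delta=2\sigma\sqrt\Delta$.

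For the bias, use the identity
\[
d^\pi-d^\mu w=(d^\pi-\hd^\pi)+(\hd^\pi-\Gamma\hd^\mu)_++(\hd^\mu-d^\mu)w.
\]
For $y,y'\ge0$ and $s=|\sqrt y-\sqrt{y'}|$, we have $|y-y'|\sqrt\kappa\le(2s\sqrt y+s^2)\sqrt\kappa\le y\kappa+3s^2$. Apply this to the first and third terms, and \eqref{eq:tail} to the second. With \eqref{eq:onpi},
\[
\sum|d^\pi-d^\mu w|\sqrt\kappa\le24H^2K\eta+18\sqrt2\,H^2K\eta+7\Gamma\Delta\le80H^2K\eta.
\]
Multiplying by $2H$ and summing over the layers gives $160H^4K\eta$.\qed

\subsection{Proof of Lemma~\ref{lem:floor}}\label{sec:floor}

\paragraph{Construction.}
Let $\alpha=2\epsilon$, $k=\lceil10L\rceil$ and $y=\lfloor\DM/(4k)\rfloor$. Let $A$ be the largest power of two not exceeding $C\alpha^{1-q}/8$. For $c_0$ large enough, \eqref{eq:regime} implies $k\le H$, $y\ge k^2$ and $16\le A\le2^k$. We show that no algorithm succeeds with
\begin{equation}\label{eq:T}
T\le\frac{Ay}{36k\alpha}.
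\end{equation}
The right side is of order $C\DM/(\epsilon^qL^2)$, so this proves the lemma. We may assume that each agent runs exactly $T\ge1$ full episodes. Since $T\le C\DM/\epsilon^2$ and $L\ge5$, we have
\begin{equation}\label{eq:k}
100\,n(k+1)^2T^2\le100(k+1)^2e^{4L}\le2^k.
\end{equation}

Let $\calZ$ be the field with $2^k$ elements, and identify the $A$ actions with $\mathbb F_2^{\log_2A}$. Draw a common \emph{key} $u:\calZ\to\calA$ and private \emph{masks} $g_1,\dots,g_n:\calZ\to\mathbb F_2$, all independently. Each is a uniformly random polynomial over $\calZ$ followed by a fixed $\mathbb F_2$-linear surjection. The degree is less than $k$ for the key and less than $2y$ for the masks. Thus the values of $u$ are uniform and $k$-wise independent, and those of $g_i$ are uniform and $2y$-wise independent. Put $g_{i,h}=g_i$ for $0<h<k$, and $g_{i,0}=g_{i,k}=0$.

The states are an absorbing sink and the triples $(h,z,b)$ with $0\le h\le k$, $z\in\calZ$ and $b\in\mathbb F_2$. With probability $\alpha$, an episode starts at $(0,z,0)$ with $z$ uniform. Otherwise it starts in the sink. For $h<k$, action $a$ at $(h,z,b)$ leads in task $i$ to $(h+1,z',b')$, where $z'$ is a fresh uniform label. We call the step a \emph{hit} if $a=u(z)$. In that case
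\begin{equation}\label{eq:hit}
b'=b+g_{i,h}(z)+g_{i,h+1}(z').
\end{equation}
Otherwise $b'$ is a fresh fair bit. Entering $(k,z',b')$ pays $(-1)^{b'}$, and the next state is the sink. All other rewards are zero.

Let $\pi_u$ play $u(z)$ at $(h,z,b)$ and act uniformly in the sink. Let $\Pi=\Lambda$ consist of all $\pi_u$ and the uniform policy. Let $\calM_i$ consist of the models for all keys and masks. Then $\log|\Pi|\le k^2+1\le\DP$ and $\log|\calM_i|\le k^2+2yk\le\DM$.

Any policy visits a given state $(h,z,b)$ with probability at most $\alpha/|\calZ|$. The uniform policy visits each reachable one with probability at least $\alpha/(4|\calZ|)$. The state-action weights are therefore at most $4A$ outside the sink, on a set of mass at most $\alpha$, and equal to $1$ in the sink. For finite $p$,
\[
1+\alpha(4A)^{p-1}\le1+(C/2)^{p-1}\le C^{p-1},
\]
and for $p=\infty$ we have $4A\le C$. So Assumption~\ref{as:cover} holds for every model. In addition, $\sum_{\calX_h}\max_{\pi\in\Pi}d^\pi\le1+2\alpha A\le C$.

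\paragraph{A good output must agree with the key.}
Under $\pi_u$, the masks in \eqref{eq:hit} telescope and the final bit is $0$. Hence $V(\pi_u)=\alpha$. Under any policy, the reward has conditional mean zero unless step $k-1$ is a hit. Every Markov policy $\hat\pi$ thus satisfies
\[
V(\hat\pi)\le\alpha\,\chi(\hat\pi,u),\qquad\chi(\hat\pi,u)=\frac1{|\calZ|}\sum_{z,b}\hat\pi\big(u(z)\mid(k-1,z,b)\big).
\]
An $\epsilon$-optimal output must have $\chi(\hat\pi,u)\ge1/2$.

\paragraph{The data reveal almost nothing about the key.}
Fix the internal randomness of the algorithm. Let $\omega$ be the joint transcript of all agents, and let $\P$ be the law of $(u,\omega)$. Let $\P_0$ be its law in the null experiment, where every new bit $b'$ is fair, whether or not the step is a hit. Under $\P_0$, the key is independent of $\omega$. Thus $\E_0\chi(\hat\pi,u)=2/A$, and
\begin{equation}\label{eq:null}
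\P_0\big(\chi(\hat\pi,u)\ge1/2\big)\le4/A\le1/4.
\end{equation}

Call $(u,\omega)$ \emph{good} if, for every agent:
\begin{enumerate}
\item[(i)] all labels $z$ that it sees are distinct;
\item[(ii)] none of its episodes has $k$ hits;
\item[(iii)] it has at most $y$ hits in total.
\end{enumerate}
We claim that $\P$ and $\P_0$ agree on good pairs. Given the key and the masks, the likelihood ratio of $\omega$ against the null experiment is a product over hits. Each factor is twice the indicator of \eqref{eq:hit}.

Fix a good pair and an agent $i$. By (i) and (iii), its equations involve at most $2y$ values of $g_i$, at distinct points. These values are independent fair bits. Different maximal runs of consecutive hits involve disjoint values. By (ii), no run touches both layer $0$ and layer $k$. Order the equations of each run starting from the end at layer $0$ or $k$, if it has one, and from either end otherwise. Each equation then contains a mask value absent from all earlier ones. The equations are therefore linearly independent, and the product of their factors has mean $1$ over $g_i$. The masks of different agents are independent, which proves the claim.

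It remains to bound the probability of a bad pair under $\P_0$. By \eqref{eq:k}, (i) fails with probability at most $0.01$. Condition on a transcript satisfying (i). The hit indicators of each agent are then $k$-wise independent with mean $1/A$. So (ii) fails with probability at most $nTA^{-k}\le0.01$.

For (iii), let $Q_i$ be the number of episodes of agent $i$ that start outside the sink, and let $Y_i$ be its number of hits. Put $\bar Q=Ay/(6k)\ge k$. The variable $Q_i$ is binomial, with mean $\alpha T\le\bar Q/6$ by \eqref{eq:T}. The Chernoff bound gives $\P_0(Q_i>\bar Q)\le2^{-k}$. For a transcript satisfying (i) with $Q_i\le\bar Q$, Markov's inequality applied to $\binom{Y_i}{k}$ gives
\[
\P_0(Y_i\ge y\mid\omega)\le\frac{\binom{kQ_i}{k}A^{-k}}{\binom yk}\le\Big(\frac{ekQ_i}{Ay}\Big)^k\le2^{-k}.
\]
Over all agents, these two events contribute at most $2n2^{-k}\le0.02$.

Hence bad pairs have probability at most $0.04$ under $\P_0$. By the claim, the same holds under $\P$. Together with \eqref{eq:null}, this bounds the success probability by $0.29$. Averaging over the internal randomness shows that some choice of key and masks defeats the algorithm.\qed

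\subsection{Proof of Lemma~\ref{lem:bandit}}

Take $A=\lfloor C\rfloor$ actions and $G_0=\lfloor\min\{\DP,n\DM\}/(2\log A)\rfloor\ge1$. We distribute $G$ initial states, called contexts, among the tasks.
\begin{itemize}
\item If $G_0\ge n$, let $G=n\lfloor G_0/n\rfloor$. Each task starts uniformly on its own $G/n$ contexts.
\item If $G_0<n$, let $G=G_0$. Each context is the initial state of $\lfloor n/G\rfloor$ tasks, and the remaining tasks start in a sink.
\end{itemize}
In both cases $G\ge G_0/2$. All contexts have the same weight in $V$, which is at least $1/(2G)$. Each is visited at most $nT/G$ times in expectation.

Every context $s$ has a hidden action $a_s$, drawn uniformly and independently. The reward is $\pm1$, with mean $16\epsilon\le1/2$ for $a_s$ and mean $0$ for the other actions. The episode then stays in the sink with zero reward. Let $\Pi=\Lambda$ consist of the uniform policy and all policies that are deterministic on the contexts and uniform in the sink. All state-action weights are at most $A\le C$. Moreover, $|\Pi|=A^G+1\le e^{\DP}$ and $|\calM_i|\le A^{\lceil G/n\rceil}\le e^{\DM}$. So both assumptions hold.

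Let $\phi=\frac1G\sum_s(1-\hat\pi(a_s|s))$. The suboptimality of $\hat\pi$ is at least $8\epsilon\phi$. An algorithm that succeeds with probability $2/3$ therefore has $\E\phi\le1/8+1/3<1/2$.

Fix $s$ and the hidden actions of the other contexts. Let $\E_0$ refer to the experiment in which all actions at $s$ have mean zero, and let $n_a$ count the plays of $a$ at $s$. By the chain rule, the Kullback--Leibler divergence from this experiment to the one with $a_s=a$ is at most $(16\epsilon)^2\E_0n_a$. Pinsker's inequality, averaged over $a$, gives
\[
\E\,\hat\pi(a_s|s)\le\frac1A+16\epsilon\sqrt{\frac{nT}{2GA}}.
\]
Since $\E\phi<1/2$, the right side must exceed $1/2$. Thus $nT\ge c\,GA/\epsilon^2$ for an absolute constant $c>0$. The lemma follows because $\log A\le L$.\qed

\section{Conclusions}\label{sec:concl}

For realizable finite classes and in the regime \eqref{eq:regime}, we have determined how many episodes each agent needs to find a globally near-optimal shared policy, up to logarithms and powers of the horizon. The cost of selecting a policy is divided among the agents. The cost $C\DM\epsilon^{-p/(p-1)}$ of learning each task well enough to remove the bias is paid by every agent, and it limits the speedup.

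Three questions remain. We have not determined the sharp power of $H$. Our algorithm assumes exact realizability and knowledge of $p$ and $C$, and it would be useful to remove both requirements. Finally, it searches over the model and policy classes. It is open for which structured classes a policy gradient method can attain the same rate in polynomial time.

\end{document}
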